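# COUNTING UNITS: A SHORT PROOF OF THE CLOSURE THEOREM FOR THE INFORMATION-AUTOENCODING FAMILY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many objectives for latent variable generative models are weighted sums of mutual informations and KL divergences. A closure theorem states that, at each of three levels of computational difficulty, every tractable objective of this kind is a linear combination of a few known ones. Its original proof rests on rank and null space computations in twenty dimensions. We prove all three parts by observing that two sums of coefficients, which record the units of an objective, are preserved by the chain rule. The argument uses no matrices and no dimension counts, and it also applies to divergences other than KL.

## 1 INTRODUCTION

Latent variable generative models are trained with many different objectives. Some use only likelihoods, such as those of the VAE (Kingma and Welling, 2013), the β-VAE (Higgins et al., 2017) and variational information maximization (VMI, Barber and Agakov, 2003). Others compare distributions through samples, either one variable at a time, as in InfoGAN (Chen et al., 2016a) and InfoVAE (Zhao et al., 2017), or jointly, as in ALI/BiGAN (Dumoulin et al., 2016; Donahue et al., 2016) and ALICE (Li et al., 2017). Anonymous (2018) placed these models in a single Lagrangian family and showed that, for KL divergences, known objectives generate all of its tractable members. This result forms Theorems 1–3 of that paper, and is called the closure theorem in the published version (Zhao et al., 2018).

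The proof of Anonymous (2018) encodes objectives as vectors in $\mathbb{R}^{20}$. It builds matrices for the family, the permitted transformations, the tractable terms and the known models. It then compares the dimensions of six subspaces, which are reported as the output of rank and null space computations. We know of no shorter proof in the literature.

In this paper, we replace those computations with an invariant. A tractable objective consists of terms from the known models together with just two others, $\mathbb{E}_p[\log p(x|z)]$ and $\mathbb{E}_q[\log p(z)]$. The first carries the units of $x$ and the second carries the units of $z$. Mutual informations and divergences are *free of units*, so both coefficients must vanish.

The framework and the theorem are due to Anonymous (2018), as is the idea of treating objectives as linear combinations of expected log probabilities. That entropies depend on coordinates while mutual information and KL divergence do not is classical (Shannon, 1948; Kullback and Leibler, 1951). Our contribution is to show that a formal version of this fact proves the theorem.

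Section 2 recalls the family and its known members. Section 3 defines the invariant and states the theorem and two extensions. The complete proof is in Appendix B.1.

## 2 The KL Information-Autoencoding Family

Let $x$ be observed and $z$ latent. A fixed prior $p(z)$ and a fixed data distribution $q(x)$ determine two joint distributions,

$$p(x,z)=p(z)\,p_\theta(x|z),\qquad q(x,z)=q(x)\,q_\phi(z|x).$$

We omit $\theta,\phi$ from now on. The variables may be discrete or continuous, provided that the densities below exist and the expectations are finite.

### 2.1 Objectives in Lagrangian Form

A **log term** is an expression $\mathbb{E}_r[\log s(w)]$, where $r,s\in\{p,q\}$ and $w$ is one of $(x,z)$, $x|z$, $z|x$, $x$, $z$. For $(r,s)=(p,q)$ or $(q,p)$, we write KL divergence and mutual information as

$$K_r(w)=\mathbb{E}_r[\log r(w)]-\mathbb{E}_r[\log s(w)],\qquad I_r=\mathbb{E}_r[\log r(z|x)]-\mathbb{E}_r[\log r(z)]. \tag{1}$$

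For example, $K_q(x|z)=\mathbb{E}_{q(z)}[D_{\rm KL}(q(x|z)\|p(x|z))]$.

We call every divergence term other than the $K_r(w)$ **opaque**. The opaque terms include all non-KL divergences. They also include four **mixed** terms, in which a conditional KL divergence is averaged under the other joint distribution:

$$\mathbb{E}_{s(x)}[D_{\rm KL}(r(z|x)\|s(z|x))],\qquad \mathbb{E}_{s(z)}[D_{\rm KL}(r(x|z)\|s(x|z))].$$

An **objective** is a formal real linear combination of log terms and opaque terms. As in the original proof, it is specified by its coefficients.

**Definition 1.** *The KL Information-Autoencoding family consists of the objectives*

$$\mathcal{L}=\alpha_1I_p+\alpha_2I_q+\sum_{i=1}^n\lambda_i\mathfrak{D}_i, \tag{2}$$

*where the coefficients are real and each $\mathfrak{D}_i$ is some $K_r(w)$ or a mixed term.*

The original definition also asks that $\lambda_i>0$ and that the constraints $\mathfrak{D}_i=0$ force $p=q$. We need neither condition.

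### 2.2 Elementary Equivalence

**Definition 2.** *We write $\mathcal{L}\equiv\mathcal{L}'$, and call the two objectives equivalent, if this follows by linearity from the chain rules*

$$\mathbb{E}_r[\log s(x,z)]\equiv\mathbb{E}_r[\log s(x)+\log s(z|x)]\equiv\mathbb{E}_r[\log s(z)+\log s(x|z)] \tag{3}$$

*for $r,s\in\{p,q\}$, together with the removal of the two constants*

$$\mathbb{E}_p[\log p(z)]\equiv0,\qquad \mathbb{E}_q[\log q(x)]\equiv0. \tag{4}$$

These rules never change the coefficient of an opaque term.

The known models are built from two reconstruction costs and a rate:

$$\begin{aligned}
C_z&:=-\mathbb{E}_p[\log q(z|x)]&&\equiv K_p(z|x)-I_p,\\
C_x&:=-\mathbb{E}_q[\log p(x|z)]&&\equiv K_q(x|z)-I_q,\\
R&:=\mathbb{E}_q[\log q(z|x)]-\mathbb{E}_q[\log p(z)]&&=K_q(z)+I_q.
\end{aligned} \tag{5}$$

The first two lines hold because Eqs.(3) and (4) give $I_p\equiv\mathbb{E}_p[\log p(z|x)]$ and $I_q\equiv\mathbb{E}_q[\log q(x|z)]$. The third is immediate from Eq.(1). These identities are standard (Barber and Agakov, 2003; Hoffman and Johnson, 2016), and $C_x$ and $R$ are the distortion and rate of Alemi et al. (2018). Eq.(3) also gives

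$$K_p(x,z)\equiv K_p(x)+K_p(z|x),\qquad K_q(x,z)\equiv K_q(z)+K_q(x|z)\equiv C_x+R. \tag{6}$$

### 2.3 Existing Models and Their Spans

The theorem involves five models. We give each in the Lagrangian form of Anonymous (2018) and then substitute Eqs.(5) and (6). All parameters range over $\mathbb{R}$.

**1)** VMI is a single reconstruction cost:

$$\mathcal{L}_{\rm VMI}=-I_p+K_p(z|x)\equiv C_z.$$

**2)** β-ELBO weighs the other reconstruction cost against the rate:

$$\mathcal{L}_{\beta\text{-ELBO}}=(\beta-1)I_q+K_q(x|z)+\beta K_q(z)\equiv C_x+\beta R.$$

**3)** KL InfoGAN adds divergences on $x$ to VMI:

$$\begin{aligned}\mathcal{L}_{\rm InfoGAN}&=-I_p+K_p(z|x)+\lambda_1K_p(x)+\lambda_2K_q(x)\\&\equiv C_z+\lambda_1K_p(x)+\lambda_2K_q(x).\end{aligned}$$

**4)** KL InfoVAE adds divergences on $z$ to β-ELBO:

$$\begin{aligned}\mathcal{L}_{\rm InfoVAE}&=\alpha I_q+K_q(x|z)+\lambda_1K_q(z)+\lambda_2K_p(z)\\&\equiv C_x+(\alpha+1)R+(\lambda_1-\alpha-1)K_q(z)+\lambda_2K_p(z).\end{aligned}$$

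**5)** KL InfoBiGAN involves a joint divergence:

$$\begin{aligned}\mathcal{L}_{\rm InfoBiGAN}&=\alpha I_p+K_p(z|x)+\lambda_1K_p(x)+\lambda_2K_q(x)\\&\equiv-\alpha C_z+(\alpha+1)K_p(x,z)+(\lambda_1-\alpha-1)K_p(x)+\lambda_2K_q(x).\end{aligned}$$

(In the rewritten forms of 1 and 5, the original prints the opposite sign on $C_z$. This does not affect the spans below.)

As in the original proof, a linear combination of models means an element of the span of their instances over all parameter values. Varying $\lambda_1$ or $\lambda_2$ and subtracting isolates each marginal divergence. Taking $\beta\in\{0,1\}$ or $\alpha\in\{-1,0\}$ then yields the remaining terms. Up to equivalence, the spans are therefore those in Table 1.

| Model | Generators of its span |
|---|---|
| VMI | $C_z$ |
| β-ELBO | $C_x,\ R$ |
| InfoGAN | $C_z,\ K_p(x),\ K_q(x)$ |
| InfoVAE | $C_x,\ R,\ K_p(z),\ K_q(z)$ |
| InfoBiGAN | $C_z,\ K_p(x),\ K_q(x),\ K_p(x,z)$ |

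Table 1: The five models and their spans.

## 3 Enumeration by Counting Units

### 3.1 Three Levels of Tractability

**Definition 3.** *With $D$ ranging over all divergences, including KL and reverse KL, let*

$$\begin{aligned}
T_1&=\{\mathbb{E}_r[\log p(x|z)],\ \mathbb{E}_r[\log p(x,z)],\ \mathbb{E}_r[\log p(z)],\ \mathbb{E}_r[\log q(z|x)]\ :\ r\in\{p,q\}\},\\
T_2&=\{D(q(x)\|p(x)),\ D(q(z)\|p(z))\},\\
T_3&=\{D(q(x,z)\|p(x,z))\}.
\end{aligned}$$

*An objective is **likelihood-based**, **unary likelihood-free** or **binary likelihood-free computable** if it is equivalent to a linear combination of terms from $T_1$, $T_1\cup T_2$ or $T_1\cup T_2\cup T_3$, respectively.*

### 3.2 The Degree of an Objective

We say that a log term **scores** the variables to the left of its conditioning bar, or all its variables if there is no bar. Thus $s(x)$ and $s(x|z)$ score $x$; $s(z)$ and $s(z|x)$ score $z$; and $s(x,z)$ scores both. Changing the unit of a continuous variable shifts every log density that scores it by the same constant. This motivates the following count, which makes equal sense for discrete variables.

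**Definition 4.** *The **degree** of an objective is the pair $\deg\mathcal{L}=(d_x,d_z)$, where*

- *$d_x$ is the sum of the coefficients of its log terms that are averaged under $p$ and score $x$;*
- *$d_z$ is the sum of the coefficients of its log terms that are averaged under $q$ and score $z$.*

The degree is linear in $\mathcal{L}$. We need only one other fact about it.

**Lemma 1.** *Equivalent objectives have the same degree. Every mutual information and every divergence term has degree $(0,0)$.*

### 3.3 The Closure Theorem

We begin with objectives that use likelihoods alone.

**Theorem 1.** *Every likelihood-based computable member of the KL Information-Autoencoding family is equivalent to a linear combination of $\mathcal{L}_{\rm VMI}$ and $\mathcal{L}_{\beta\text{-ELBO}}$.*

The idea of the proof is that $T_1$ is spanned, up to equivalence, by $C_z$, $C_x$, $R$ and two further terms of degrees $(1,0)$ and $(0,1)$. By Lemma 1, a member of the family can use neither of the last two. Likelihood-free terms have degree zero, so the same argument settles the other two levels.

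**Theorem 2.** *Every unary likelihood-free computable member of the family is equivalent to a linear combination of $\mathcal{L}_{\rm InfoGAN}$ and $\mathcal{L}_{\rm InfoVAE}$.*

**Theorem 3.** *Every binary likelihood-free computable member of the family is equivalent to a linear combination of $\mathcal{L}_{\rm InfoBiGAN}$ and $\mathcal{L}_{\rm InfoVAE}$.*

Conversely, Section 2.3 shows that all these combinations have the form (2) and are computable at the stated level.

### 3.4 Extensions and Limitations

Anonymous (2018) names two limitations of the theorem: it concerns KL divergences only, and it permits only a restricted set of terms and transformations. Zhao et al. (2018) argue informally that the first can be lifted. Since Lemma 1 covers every divergence, our proof gives such an extension directly.

**Corollary 1.** *Allow arbitrary divergence terms $\mathfrak{D}_i$ in Eq.(2). If $\mathcal{L}$ is computable at one of the three levels, then it is equivalent to a linear combination of $\mathcal{L}_{\rm VMI}$, $\mathcal{L}_{\beta\text{-ELBO}}$ and the likelihood-free terms permitted at that level.*

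For fully flexible models on finite spaces, we can also permit every valid transformation. This result is not needed for Theorems 1–3.

**Proposition 1.** *Let $x$ and $z$ take finitely many values, let $q(x)$ and $p(z)$ be strictly positive, and suppose that $q(x)$ is not uniform. Let $p(x|z)$ and $q(z|x)$ range over all strictly positive conditional distributions, and take $D$ in Definition 3 to be KL or reverse KL. Then Theorems 1–3 remain true if equivalence, in both hypothesis and conclusion, means equality as functions up to an additive constant.*

Appendix A shows that the assumption that $q(x)$ is not uniform cannot be dropped. All our results keep the tractable terms of Definition 3. They do not cover, for example, models in which $\log p(x)$ can be evaluated.

## 4 Conclusion

We derived the three parts of the closure theorem from one invariant. Likelihood-based computation supplies two terms beyond the reconstruction costs and the rate, and an objective made of mutual informations and divergences has the wrong units to contain either. Future work could apply the same count to hierarchical models with more than two groups of variables.

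## A Example with a Uniform Data Distribution

**Example 1:** In the setting of Proposition 1, let $q(x)$ and $p(z)$ instead be uniform on $\{0,1\}$. Then

$$K_p(x,z)=\mathbb{E}_p[\log p(x,z)]-\mathbb{E}_p[\log q(z|x)]+\log2,$$

so this member of the family is, up to a constant, a combination of terms in $T_1$.

For $0\le t<1$, take $q(z|x)=1/2$, and let $p(x|z)$ be $(1+t)/2$ if $x=z$ and $(1-t)/2$ otherwise. Along this path $C_z$, $R$ and all marginal divergences are constant, while $C_x=\log2-\frac12\log(1-t^2)$. By Table 1, every combination of the models in Theorems 1 and 2 is therefore constant or unbounded. However,

$$K_p(x,z)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t)$$

is bounded and not constant. The conclusion of Proposition 1 thus fails for this data distribution.

## B Proofs

### B.1 The Closure Theorem

*Proof of Lemma 1.* Each of the three expressions in Eq.(3) scores $x$ once and $z$ once, under the same distribution $r$, so they have the same degree. Neither term in Eq.(4) is counted by $d_x$ or $d_z$. By linearity, equivalence preserves degree.

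By Eq.(1), each $K_r(w)$ and each $I_r$ is a difference of two log terms that score the same variables under the same distribution, so its degree is zero. Opaque terms contribute nothing to either sum. □

*Proof of Theorems 1, 2, 3 and Corollary 1.* Let $\mathcal{L}$ have the form (2) and be computable at the given level. Then $\mathcal{L}\equiv T+F$, where $T$ is a combination of terms in $T_1$ and $F$ is a combination of the permitted likelihood-free terms.

In $T$, expand $\log p(x,z)$ as $\log p(z)+\log p(x|z)$, drop $\mathbb{E}_p[\log p(z)]$, and replace $\mathbb{E}_q[\log q(z|x)]$ by $R+\mathbb{E}_q[\log p(z)]$. This gives real numbers $a,b,c,u,v$ with

$$\mathcal{L}\equiv aC_z+bC_x+cR+F+u\,\mathbb{E}_p[\log p(x|z)]+v\,\mathbb{E}_q[\log p(z)]. \tag{7}$$

By Lemma 1 and Eq.(5), each of $\mathcal{L}$, $C_z$, $C_x$, $R$ and $F$ has degree zero. Taking degrees in Eq.(7) gives $(0,0)=(u,v)$. Hence

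$$\mathcal{L}\equiv aC_z+bC_x+cR+F, \tag{8}$$

which by Table 1 proves Corollary 1.

If $\mathcal{L}$ is in the KL family, then $F$ contains no non-KL divergence, because equivalence preserves opaque coefficients. We now compare Eq.(8) with Table 1.

**1)** In Theorem 1, $F=0$, and VMI and β-ELBO supply $C_z$, $C_x$ and $R$.

**2)** In Theorem 2, $F$ is a combination of $K_p(x)$, $K_q(x)$, $K_p(z)$ and $K_q(z)$. InfoGAN and InfoVAE supply these four terms and the previous three.

**3)** In Theorem 3, $F$ may also contain $K_p(x,z)$ and $K_q(x,z)$. InfoBiGAN and InfoVAE supply the previous seven terms and $K_p(x,z)$, while $K_q(x,z)\equiv C_x+R$ by Eq.(6). □

### B.2 Equality up to a Constant

Here we replace the degree by a derivative at the collapsed model $p(x|z)=q(x)$, $q(z|x)=p(z)$. Collapsed models and their role as stationary points are familiar from work on VAEs (Chen et al., 2016b; Lucas et al., 2019).

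*Proof of Proposition 1.* The rules in Definition 2 hold as identities of functions up to constants. So Eq.(7) holds in this sense, and it suffices to derive Eq.(8) in the same sense. By Eqs.(2), (5) and (7),

$$G=u\,\mathbb{E}_p[\log p(x|z)]+v\,\mathbb{E}_q[\log p(z)]$$

is a constant plus a linear combination of mutual informations and KL terms, possibly mixed. Each of these is smooth and nonnegative. Each also vanishes at the collapsed model, which is an interior point of the parameter set. Therefore $G$ is stationary there.

Put $p(x|z)=q(x)+\epsilon f(x)$ and $q(z|x)=p(z)+\epsilon g(z)$, where $\sum_xf(x)=\sum_zg(z)=0$. Differentiating $G$ at $\epsilon=0$ gives

$$u\sum_xf(x)\log q(x)+v\sum_zg(z)\log p(z)=0$$

for all such $f$ and $g$. Since $q(x)$ is not uniform, taking $g=0$ forces $u=0$. Taking $f=0$ shows that $v=0$ or $p(z)$ is uniform, and in the latter case $\mathbb{E}_q[\log p(z)]$ is constant. In both cases $G$ is constant, so Eq.(8) holds up to a constant. The comparison with Table 1 is unchanged. □
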